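\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\reinf}{\hat\nabla^{\mathrm{REINF}}}
\newcommand{\cocoa}{\hat\nabla^{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Why is COCOA unbiased? A short proof by averaging scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A credit assignment method should reduce the noise in a policy gradient without changing its mean. The main theorem of Meulemans et al.\ \cite{cocoa} guarantees the correct mean for Counterfactual Contribution Analysis (COCOA) whenever the outcome encoding is fully predictive of the reward. We give a shorter proof of this theorem in its full generality. Group all pairs of a decision and a later reward by the state of the decision and the outcome of the reward. COCOA is then REINFORCE with each score replaced by the mean score of its group, and the theorem holds because deviations from a mean sum to zero. The proof needs no advantage identity, auxiliary random time or limit of discount factors. The same identity yields the variance ordering of \cite{cocoa} under the conditions used in its original proof. A small example shows that one of these conditions, which is absent from the printed statement, cannot simply be dropped.
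\end{abstract}

\section{Introduction}

A reinforcement learning agent has to work out which of its past actions deserve credit for a reward. REINFORCE \cite{williams} credits every action that was taken, which is correct on average but noisy. Hindsight Credit Assignment (HCA) \cite{hca} credits each available action according to how much more likely it makes the rewarding state. COCOA \cite{cocoa} replaces that state by an encoding of the outcome, such as the reward itself. Its central guarantee \cite[Theorem 1]{cocoa} is that every fully predictive encoding gives an unbiased gradient estimator.

The simplest earlier proof of this statement that we know is the original one, which follows \cite{hca}. It first shows that the contribution coefficients recover the advantage of every action, and then converts these advantages into a gradient. Here we subtract COCOA from REINFORCE and collect the terms that share a state and an outcome. Each collection has mean zero by the definition of the coefficients.

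Averaging a score is a classical idea, and Young \cite{young} used it to prove unbiasedness of a hindsight estimator with a single reward. That argument does not apply to the COCOA terms one at a time, because the coefficients pool all delays between action and reward. Our observation is that averaging over \emph{occurrences} of an outcome handles all delays at once.

\section{Background and notation}

We use the setting of \cite[Section 2 and App.~B]{cocoa}. The Markov decision process (MDP) is undiscounted, with finite state and action sets and bounded rewards. From every state, the agent reaches a zero-reward absorbing state $s_\infty$ at an almost surely finite time $\tau$. Discounted and episodic problems are included, by terminating at random or by adding time to the state. We write $\E_s$ and $\Prob_{s,a}$ for expectations and probabilities over trajectories $(S_t,A_t,R_t)_{t\ge0}$ that start from $s$ or from $(s,a)$ and then follow the policy $\pi$. The value is $V^\pi(s)=\E_s\sum_{t\ge0}R_t$.

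The policy is differentiable in a parameter $\theta$ ranging over an open set, and $\nabla=\nabla_\theta$. If $\pi(a\mid s)=0$, this probability is at a minimum, so its gradient vanishes. We omit such actions from all sums. With the \emph{score} $G_t=\nabla\log\pi(A_t\mid S_t)$, the REINFORCE estimator and its mean are
\begin{equation}\label{eq:reinforce}
\reinf=\sum_{t\ge0}\Big(G_tR_t+\sum_{k\ge1}G_tR_{t+k}\Big),
\qquad \E_{s_0}\reinf=\nabla V^\pi(s_0).
\end{equation}
This is the classical policy gradient theorem \cite{williams,sutton}, on which the original proof also relies. For completeness, App.~\ref{app:mdp} proves it in this setting.

\section{Counterfactual Contribution Analysis as score averaging}\label{sec:main}

We first rewrite the coefficients of \cite{cocoa} as averaging weights, and then state the consequences for the mean and the variance. The proofs are in App.~\ref{app:proofs}.

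\subsection{Contribution coefficients}

A \emph{rewarding outcome} $U_t$ is drawn from a fixed distribution $p(\cdot\mid S_t,A_t,R_t)$ with fresh randomness at each step. As in \cite{cocoa}, we write formulas for countably many outcomes. App.~\ref{app:continuous} covers arbitrary outcome spaces.

\begin{definition}[Fully predictive \cite{cocoa}]\label{def:predictive}
$U$ is fully predictive of $R$ if there is a kernel $q$ such that, for all $s,a$ and $k\ge1$, the law of $R_k$ given $U_k=u$ under $\Prob_{s,a}$ is $q(\cdot\mid u)$. The same definition applies with another encoding in place of $R$.
\end{definition}

The definition in \cite{cocoa} also constrains $k=0$, which we do not need. Define the expected numbers of future occurrences of $u$ by
\[
N(s,a,u)=\sum_{k\ge1}\Prob_{s,a}(U_k=u),\qquad N(s,u)=\sum_a\pi(a\mid s)N(s,a,u).
\]
The \emph{contribution coefficient} is $w(s,a,u)=N(s,a,u)/N(s,u)-1$. If $N(s,u)$ is $0$ or $\infty$, we set $w=0$. For a fully predictive encoding this choice is immaterial, as such a coefficient almost surely multiplies only zero rewards (App.~\ref{app:mdp}).

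COCOA uses the coefficients only through the vector
\[
g(s,u)=\sum_a\nabla\pi(a\mid s)\,w(s,a,u).
\]
Let $0<N(s,u)<\infty$. Since $\sum_a\nabla\pi(a\mid s)=0$, we have $N(s,u)g(s,u)=\sum_aN(s,a,u)\nabla\pi(a\mid s)$, that is,
\begin{equation}\label{eq:balance}
\sum_a\pi(a\mid s)\,N(s,a,u)\,\big(\nabla\log\pi(a\mid s)-g(s,u)\big)=0.
\end{equation}
Thus $g(s,u)$ is a weighted mean of the scores at $s$, where an action counts once for each later occurrence of $u$. In particular, $g$ is bounded.

\subsection{Policy gradient estimators}

In this notation, the COCOA estimator of \cite{cocoa} is
\begin{equation}\label{eq:cocoa}
\cocoa=\sum_{t\ge0}\Big(G_tR_t+\sum_{k\ge1}g(S_t,U_{t+k})R_{t+k}\Big).
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{cocoa}}]\label{thm:unbiased}
If $U$ is fully predictive of $R$, then $\E_{s_0}\cocoa=\nabla V^\pi(s_0)$.
\end{theorem}

\textbf{Why does averaging preserve the gradient?} The estimators in Eqs.~\ref{eq:reinforce} and \ref{eq:cocoa} differ by terms of the form $(\text{score}-\text{mean score})\times\text{reward}$. Once the outcome is fixed, the expected reward depends on neither the action nor the delay. It therefore factors out, and what remains is Eq.~\ref{eq:balance}.

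\textbf{The cancellation runs across delays.} Suppose that two equally likely actions, with scores $+1$ and $-1$, yield a unit reward after one and two steps respectively, and take $U=R$. Then $g=0$. The two estimators differ in mean by $+\frac12$ at delay one and by $-\frac12$ at delay two. They agree only after the delays are summed, which is why Eq.~\ref{eq:balance} uses occurrence counts.

\subsection{Variance of the gradient estimators}

The second main result of \cite{cocoa} concerns MDPs in which $R_k=0$ except at one time $T\ge1$, and keeps only the $t=0$ term of each estimator. Write $Z=G_0R_T$ for this term of REINFORCE and $Y_X$ for this term of COCOA with encoding $X$. Two encodings $U,U'$ are drawn jointly given the current state, action and reward.

\begin{theorem}[{cf.\ \cite[Theorem 3]{cocoa}}]\label{thm:variance}
In this setting, let $U'$ be fully predictive of $U$, and $U$ of $R$. Assume also one of the following:
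\begin{enumerate}
\item[(a)] $U'$ is fully predictive of $R$, and $U'_T$ is independent of $R_T$ given $U_T$;
\item[(b)] $U'$ is fully predictive of the pair $(U,R)$.
\end{enumerate}
Then the covariance matrices satisfy, in the positive semidefinite order,
\[
\Var[Y_R]\preccurlyeq\Var[Y_U]\preccurlyeq\Var[Y_{U'}]\preccurlyeq\Var[Y_S]\preccurlyeq\Var[Z].
\]
\end{theorem}

\textbf{An extra condition is necessary.} The statement in \cite{cocoa} lists neither (a) nor (b). Its proof uses (a): it assumes that the encodings retain the predictive information about the reward, and reads conditional independences off a graphical model. App.~\ref{app:example} shows that the ordering can fail under the listed hypotheses alone. This issue does not affect Theorem~\ref{thm:unbiased}.

\section{Discussion}

The original proof of Theorem~\ref{thm:unbiased} \cite[App.~C.2]{cocoa} inserts a discount factor, introduces a geometric random time, applies Bayes' rule and takes a limit to obtain a formula for each action value. It then passes to advantages, applies the policy gradient theorem, removes a baseline, and replaces the expected immediate reward by its sample. Of these steps we keep only the policy gradient theorem. The immediate rewards cancel on every trajectory, and the later rewards cancel in mean by Eq.~\ref{eq:balance}. Both proofs use that the denominator of $w$ is an expected occurrence count. Ours uses this fact directly on the difference of the two estimators.

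In \cite{cocoa}, the mean and the variance are treated by separate arguments. Here both follow from one orthogonality relation, Lemma~\ref{lem:orth}. A constant test function gives the mean, and general test functions give the conditional expectations behind the variance ordering.

\textbf{Concluding remarks.} COCOA replaces each score by its mean over decisions with the same state and later outcome. Full predictiveness ensures that the discarded part of the score is orthogonal to the reward, and this is all that unbiasedness requires.

\appendix
\section*{Supplementary Materials}

\section{Related work}

The estimator, Definition~\ref{def:predictive}, Theorem~\ref{thm:unbiased} and the ordering in Theorem~\ref{thm:variance} are due to Meulemans et al.\ \cite{cocoa}. Harutyunyan et al.\ \cite{hca} treated the case $U=S$ through an action-value identity, and suggested conditioning on rewards or embeddings instead. Mesnard et al.\ \cite{mesnard} give unbiased estimators conditioned on a general statistic of the future. More recently, Yerram et al.\ \cite{yerram} use the action-value identity for a statistic that determines the return.

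Replacing a random weight by its conditional mean is known as Rao--Blackwellization or conditional Monte Carlo. The argument closest to ours is that of Young \cite{young}, who starts from REINFORCE and conditions the score of a stochastic unit on its Markov blanket, in line with the local expectation gradients of \cite{titsias}. Rowland et al.\ \cite{rowland} and Liu et al.\ \cite{liu} condition importance weights in the same way, and \cite{rowland} also orders the resulting variances. As noted in \cite{cocoa}, Ma and Bacon \cite{ma} connect HCA to conditional Monte Carlo. Meulemans et al.\ themselves use conditional expectations and the law of total variance when there is a single reward time, and our proof of Theorem~\ref{thm:variance} keeps that plan. Our contribution is to apply score averaging to occurrence counts, so that it proves Theorem~\ref{thm:unbiased} with rewards at arbitrary times.

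\section{Undiscounted infinite-horizon MDPs}\label{app:mdp}

This appendix records routine facts about the setting.

\textbf{Absorption.} Let $P$ be the transition matrix of $\pi$ restricted to the states other than $s_\infty$. The row sums of $P^n$ are the probabilities that $\tau>n$, and they tend to zero. Hence some power of $P$ has all row sums below one. It follows that $\tau$ has a geometric tail, so $\E_s\tau^2<\infty$, and that $(I-P)^{-1}=\sum_{t\ge0}P^t$.

\textbf{REINFORCE.} We have $V^\pi=(I-P)^{-1}\bar r$ with $\bar r(s)=\E_sR_0$, so $V^\pi$ is differentiable. The product rule applied to $V^\pi(s)=\sum_a\pi(a\mid s)\E_{s,a}[R_0+V^\pi(S_1)]$ gives $\nabla V^\pi=b+P\nabla V^\pi$, where $b(s)=\E_s[G_0\sum_{k\ge0}R_k]$. Thus $\nabla V^\pi=\sum_{t\ge0}P^tb$, which is Eq.~\ref{eq:reinforce}.

\textbf{Undefined ratios.} If $N(s,u)=0$, then $u$ almost surely does not occur after a visit to $s$. For a fully predictive encoding, counting the nonzero rewards gives
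\[
\sum_{k\ge1}\Prob_s(U_k=u)\,\big(1-q(\{0\}\mid u)\big)\le\E_s\tau<\infty.
\]
So $N(s,u)=\infty$ forces $q(\{0\}\mid u)=1$. Only outcomes with $0<N(s,u)<\infty$ therefore carry reward after a visit to $s$.

\section{Proofs and additional information for Section \ref{sec:main}}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:unbiased}}

Theorem~\ref{thm:unbiased} needs only the case $\varphi=1$ of the following lemma.

\begin{lemma}\label{lem:orth}
Let $U$ be fully predictive of $R$. For every state $s$ and bounded measurable function $\varphi$,
\[
\E_s\sum_{k\ge1}\big(G_0-g(s,U_k)\big)\,R_k\,\varphi(U_k,R_k)=0.
\]
\end{lemma}

\begin{proof}
The terms are uniformly bounded and at most $\tau$ of them are nonzero, so we may reorder sums and expectations. Given $A_0=a$ and $U_k=u$, the factor $R_k\varphi(U_k,R_k)$ has mean $\rho(u)=\int r\varphi(u,r)\,q(dr\mid u)$, whatever $a$ and $k$ are. Summing over $k$ first, the left-hand side equals
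\begin{equation}\label{eq:grouped}
\sum_u\rho(u)\sum_a\pi(a\mid s)\,N(s,a,u)\,\big(\nabla\log\pi(a\mid s)-g(s,u)\big),
\end{equation}
where $u$ ranges over the outcomes with $0<N(s,u)<\infty$. Every inner sum is zero by Eq.~\ref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbiased}]
Subtracting Eq.~\ref{eq:cocoa} from Eq.~\ref{eq:reinforce} gives
\[
\reinf-\cocoa=\sum_{t\ge0}\ \sum_{k\ge1}\big(G_t-g(S_t,U_{t+k})\big)R_{t+k}.
\]
By the Markov property and Lemma~\ref{lem:orth}, each inner sum has mean zero given $S_t$. The double sum has at most $\tau^2$ nonzero terms, all uniformly bounded, so it too has mean zero. Hence $\E_{s_0}\cocoa=\E_{s_0}\reinf=\nabla V^\pi(s_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:variance}}

\begin{proof}
We work under $\Prob_{s_0}$ and write $G,S,U',U,R$ for $G_0,S_T,U'_T,U_T,R_T$. Let $X$ be any encoding that is fully predictive of the reward. Only the term $k=T$ survives in Lemma~\ref{lem:orth}, so $\E[(Z-Y_X)\varphi(X,R)]=0$ for all bounded $\varphi$. As $Y_X$ is a function of $(X,R)$, and $A_0$ is independent of $R$ given $X$,
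\begin{equation}\label{eq:projection}
Y_X=\E[Z\mid X,R]=R\,\E[G\mid X].
\end{equation}
This applies to $U$ and $U'$ by assumption, to $R$ trivially, and to $S$ by the Markov property.

By the law of total variance, it suffices to show that each of $Y_R,Y_U,Y_{U'},Y_S$ is a conditional expectation of the next estimator in the ordering. Eq.~\ref{eq:projection} gives $Y_S=\E[Z\mid S,R]$ and, by the tower property, $Y_R=\E[Y_U\mid R]$. The Markov property gives $\E[G\mid S]=\E[G\mid S,U',R]$. Hence $Y_S=\E[Z\mid S,U',R]$, and so $Y_{U'}=\E[Y_S\mid U',R]$.

Under (b), the same argument with $(U',U)$ in place of $(S,U')$ gives $Y_U=\E[Y_{U'}\mid U,R]$. Under (a), we use first the conditional independence and then that $U'$ is fully predictive of $U$:
\[
\E[Y_{U'}\mid U,R]=R\,\E\big[\E[G\mid U']\bigm| U\big]=R\,\E\big[\E[G\mid U',U]\bigm| U\big]=Y_U.\qedhere
\]
\end{proof}

\subsection{Pairwise predictiveness does not order the variances}\label{app:example}

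At $s_0$, the agent picks $x\in\{-1,+1\}$ with probability $(1+\theta x)/2$ and moves to state $x$. We take $\theta=0$, so that $G_0=x$. In state $x$, whatever the action, the triple $(U',U,R)$ is drawn as follows and the agent moves to $s_\infty$.
\begin{center}
\begin{tabular}{@{}lccccc@{}}
\toprule
$(U',U,R)$ & $(0,x,1)$ & $(0,-x,1)$ & $(0,x,0)$ & $(0,-x,0)$ & $(x,x,0)$\\
\midrule
Probability & $2/9$ & $1/9$ & $1/9$ & $2/9$ & $3/9$\\
\bottomrule
\end{tabular}
\end{center}
At $s_0$ and $s_\infty$, the reward is zero and both encodings equal a separate symbol $*$.

Given $U=+1$ or $U=-1$, the reward is $1$ with probability $1/3$. Given $U'=0$, the outcome $U$ is uniform on $\{-1,+1\}$ and $R$ is uniform on $\{0,1\}$. Given $U'=\pm1$, we have $U=U'$ and $R=0$. None of these conditional laws depends on the state or the action. So $S$ is fully predictive of $U'$, $U'$ of $U$, and $U$ of $R$, including at $k=0$. These are the hypotheses printed in \cite[Theorem 3]{cocoa}. Moreover, $U'$ is fully predictive of $R$, so both estimators are unbiased.

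A nonzero reward forces $U'=0$, which has probability $2/3$ under either action. Eq.~\ref{eq:projection} thus gives $Y_{U'}=0$. On the other hand, $U=x$ with probability $2/3$, so $\E[G\mid U]=U/3$ and $Y_U=UR/3$. Therefore
\[
\Var[Y_U]=\tfrac1{27}>0=\Var[Y_{U'}],
\]
and the ordering fails.

\section{Contribution analysis with continuous outcomes}\label{app:continuous}

For a general measurable outcome space, read $N(s,a,\cdot)$ and $N(s,\cdot)$ as occurrence measures restricted to $\{u:q(\{0\}\mid u)<1\}$. Outside this set the reward vanishes almost surely, and we put $w=0$. The measure $N(s,\cdot)$ is $\sigma$-finite, because the positive function $1-q(\{0\}\mid u)$ has integral at most $\E_s\tau$. Since $\pi(a\mid s)N(s,a,\cdot)\le N(s,\cdot)$, the measure $N(s,a,\cdot)$ has a density with respect to $N(s,\cdot)$, and this density defines $1+w(s,a,\cdot)$.

For almost every $u$, the weights $\pi(a\mid s)(1+w(s,a,u))$ sum to one and $g(s,u)$ is the corresponding mean score. Eq.~\ref{eq:grouped} becomes
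\[
\int\rho(u)\sum_a\pi(a\mid s)\big(1+w(s,a,u)\big)\big(\nabla\log\pi(a\mid s)-g(s,u)\big)\,N(s,du)=0,
\]
and the remaining steps of both proofs are unchanged.

\end{document}
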